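# Optimal Policies for All Discount Factors: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Summary.** Hordijk, Dekker and Kallenberg showed that, in a Markov decision model with finitely many states and actions, a simplex method over the rational functions finds optimal policies for all discount factors, as well as a Blackwell optimal policy. We prove this without ordered fields, duality, determinants or tableaux. All polynomials needed for a policy are read off from one linear dependence. With $N$ states and $A$ state-action pairs, an exchange of actions then takes $O(AN^2)$ arithmetic operations instead of $O(AN^3)$, apart from the location of zeros.

**Zusammenfassung.** Für endliche Markoffsche Entscheidungsmodelle geben wir einen kurzen Beweis der Verfahren von Hordijk, Dekker und Kallenberg, die optimale Politiken für alle Diskontierungsfaktoren sowie eine Blackwell-optimale Politik liefern. An die Stelle des Simplextableaus tritt eine einzige lineare Abhängigkeit.

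## 1. Introduction

A system moves through the states $E=\{1,\dots,N\}$ at times $t=1,2,\dots$. In state $i$ an action $a$ is taken from a finite nonempty set $A(i)$. It pays $r_{ia}$ and leads to state $j$ with probability $p_{iaj}$. We put $A=\sum_i\#A(i)$, so that $A\ge N$.

A *policy* $R$ may randomize and may use the whole history. The letter $f$ always denotes a deterministic stationary policy, which takes action $f(i)$ in state $i$. Let $X_t$ and $Y_t$ be the state and the action at time $t$. For a discount factor $\alpha\in[0,1)$ put

$$v_i^\alpha(R)=\sum_{t\ge1}\alpha^{t-1}\,\mathbb E_R[\,r_{X_tY_t}\mid X_1=i\,].\tag{1.1}$$

A policy is *$\alpha$-optimal* if it maximizes (1.1) for all $i$ simultaneously. It is *Blackwell optimal* if it is $\alpha$-optimal throughout some interval $[\alpha_0,1)$.

The main result of Hordijk, Dekker and Kallenberg [5] is that two simplex procedures, each costing $O(AN^3)$ operations per pivot, succeed in finitely many steps.

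(a) The first starts at $\alpha=0$ and pivots at zeros of the reduced costs, located by Sturm's Theorem. It divides $[0,1)$ into intervals and finds an optimal policy for each. The last policy is Blackwell optimal.

(b) The second starts from any $f$ and pivots on any column that is improving near $\alpha=1$. It ends with a Blackwell optimal policy, for which a threshold $\alpha_0$ can be computed.

We prove (a) and (b) for every finite model and every way of breaking ties, with $O(AN^2)$ in place of $O(AN^3)$. As in [5], we count arithmetic operations and comparisons on real numbers, and the location of zeros is charged separately. That charge is logarithmic in the accuracy, which has to separate the zeros being compared. When there are ties, the pivots may outnumber the intervals.

The procedures themselves are those of [5], and the sweep along the discount factor goes back to Smallwood [12]. Our contribution is the proof. Section 2 contains the lemma that replaces the algebra of the earlier treatments. Section 3 proves (a) and compares the argument with earlier ones, and Section 4 proves (b). Sturm's Theorem is the only result quoted without proof that these arguments use.

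## 2. Rational Functions from a Linear Dependence

The following construction is the one Krylov [8] used for eigenvalue problems. Taking the *first* dependence also makes the denominator positive.

**Lemma 2.1.** *Let $r\in\mathbb R^N$, and let $P$ be a real $N\times N$ matrix such that $I-\alpha P$ is invertible for $0\le\alpha<1$. In $O(N^3)$ operations one can find a polynomial $q$ of degree at most $N$ and a vector $u$ of polynomials of degree less than $N$ such that*

$$q(\alpha)>0\quad\text{and}\quad(I-\alpha P)^{-1}r=u(\alpha)/q(\alpha),\qquad 0\le\alpha<1.$$

*Proof.* For $r=0$ take $q=1$ and $u=0$. Otherwise let $m\le N$ be the first index for which there is a relation

$$P^mr+c_1P^{m-1}r+\dots+c_mr=0.\tag{2.1}$$

Put $u_0=r$ and $u_k=Pu_{k-1}+c_kr$ for $1\le k\le m$. Then $u_k=P^kr+c_1P^{k-1}r+\dots+c_kr$. Hence $u_m=0$, while $u_0,\dots,u_{m-1}$ are linearly independent. Define

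$$q(\alpha)=1+c_1\alpha+\dots+c_m\alpha^m,\qquad u(\alpha)=u_0+\alpha u_1+\dots+\alpha^{m-1}u_{m-1}.$$

Comparing coefficients gives $(I-\alpha P)u(\alpha)=q(\alpha)r$. By independence $u(\alpha)$ is never zero, so $q$ has no zero in $[0,1)$. As $q(0)=1$, it is positive there.

The work consists of at most $2N$ matrix-vector products and one Gaussian elimination on the columns $r,Pr,\dots,P^Nr$. □

## 3. Optimal Policies for All Discount Factors

We first recall how policies are compared for a fixed $\alpha$ (Sect. 3.1). The comparison is then expressed by polynomials (Sect. 3.2), whose zeros are located in Sect. 3.3. The algorithm and its proof follow in Sect. 3.4, an example in Sect. 3.5, and the relation to earlier work in Sect. 3.6.

### 3.1. Policy Improvement

Let $P(f)=(p_{if(i)j})$ and $r(f)=(r_{if(i)})$. Then

$$v^\alpha(f)=\sum_{k\ge0}\alpha^kP(f)^kr(f)=(I-\alpha P(f))^{-1}r(f).$$

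Write $V^\alpha(f)=\sum_iv_i^\alpha(f)$ and

$$d_{ia}^\alpha(f)=r_{ia}+\alpha\sum_jp_{iaj}v_j^\alpha(f)-v_i^\alpha(f),$$

so that $d^\alpha_{if(i)}(f)=0$. Let $f^{ia}$ be the policy obtained from $f$ by the *exchange* of $f(i)$ for $a$. The next lemma is classical (Howard [6], Blackwell [2]).

**Lemma 3.1.1.** *(i) If $d_{ia}^\alpha(f)\le0$ for all $i,a$, then $f$ is $\alpha$-optimal.*

*(ii) $V^\alpha(f^{ia})-V^\alpha(f)$ has the same sign as $d_{ia}^\alpha(f)$.*

*Proof.* For any policy $R$, initial state $k$ and $w\in\mathbb R^N$,

$$v_k^\alpha(R)-w_k=\sum_{t\ge1}\alpha^{t-1}\,\mathbb E_R\Big[r_{X_tY_t}+\alpha\sum_jp_{X_tY_tj}w_j-w_{X_t}\,\Big|\,X_1=k\Big].\tag{3.1.1}$$

Indeed, the inner sum has the same expectation as $w_{X_{t+1}}$, so the terms in $w$ telescope.

For $w=v^\alpha(f)$ the quantity under the expectation is $d^\alpha_{X_tY_t}(f)$, which gives (i). Under $R=f^{ia}$ this quantity equals $d^\alpha_{ia}(f)$ when $X_t=i$ and vanishes otherwise. Summing over $k$ gives $c\,d_{ia}^\alpha(f)$ with $c\ge1$, which proves (ii). □

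### 3.2. The Test Polynomials

Apply Lemma 2.1 to $P(f)$ and $r(f)$, and write $u(\alpha)_j$ for the components of $u(\alpha)$. The *test polynomials* of $f$ are

$$D_{ia}(\alpha)=q(\alpha)\,d_{ia}^\alpha(f)=q(\alpha)r_{ia}+\alpha\sum_jp_{iaj}u(\alpha)_j-u(\alpha)_i.\tag{3.2.1}$$

They have degree at most $N$, and on $[0,1)$ they have the signs of the $d_{ia}^\alpha(f)$. Computing all of them takes $O(N^3+AN^2)=O(AN^2)$ operations.

Let $Z$ be the finite set consisting of $0$, $1$ and the zeros in $(0,1)$ of all nonzero test polynomials of all $f$. It is used only in proofs and is never computed. A *gap* is the open interval between two consecutive points of $Z$. Every test polynomial has constant sign on a gap. For $z\in Z\setminus\{1\}$ let $z^*$ be the midpoint of the gap that begins at $z$. By Lemma 3.1.1(ii),

$$D_{ia}>0\text{ somewhere in the gap that begins at }z\quad\Longrightarrow\quad V^{z^*}(f^{ia})>V^{z^*}(f).\tag{3.2.2}$$

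*Remark.* With the interest rate $\rho=1/\alpha-1$, the linear program in [5] is

$$\min\Big\{\sum_jw_j\ \Big|\ (1+\rho)w_i-\sum_jp_{iaj}w_j\ge(1+\rho)r_{ia}\ \text{ for all }i,a\Big\}.\tag{3.2.3}$$

The feasible bases of its dual correspond to the policies $f$ (d'Epenoux [3]). The reduced costs are the slacks at $w=v^\alpha(f)$, namely $-(1+\rho)D_{ia}/q$. Thus our exchanges are the pivots of [5]. The proofs below do not depend on this translation.

### 3.3. Locating Zeros

We use Sturm's Theorem in the following form (see [13]; zeros at the end points are allowed because $\sigma$ is continuous from the right).

**Sturm's Theorem.** *Let $g_0$ be a nonconstant real polynomial without multiple zeros, and let $g_1=g_0'$. Divide successively, $g_{k-1}=b_kg_k-g_{k+1}$ with $\deg g_{k+1}<\deg g_k$, until $g_{l+1}=0$. Let $\sigma(x)$ count the sign changes among the nonzero terms of $g_0(x),\dots,g_l(x)$. Then $g_0$ has $\sigma(x)-\sigma(y)$ zeros in $(x,y]$.*

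The next lemma is ordinary bisection. We include it to make the operation count complete. Fix an accuracy $\epsilon\in(0,\frac12]$.

**Lemma 3.3.1.** *Let $g,h$ be nonzero polynomials of degree at most $N$. Let $S$ consist of $0$, $1$ and the zeros of $gh$ in $(0,1)$. Let $\eta$ be the minimum of $\epsilon$ and the distances between distinct points of $S$. In $O(N^2\log(1/\eta))$ operations one can list the points of $S$ in order, each to within $\epsilon$, decide which are zeros of $g$ and which of $h$, and find the sign of $h$ between consecutive points.*

*Proof.* For a polynomial of degree $O(N)$, Euclid's algorithm removes multiple zeros (divide by the greatest common divisor with the derivative) and builds the Sturm sequence in $O(N^2)$ operations. The degrees of the $b_k$ add up to $\deg g_0$, and $g_l$ is constant. Hence $\sigma(x)$ costs $O(N)$ operations if the recursion is run backwards, a known device (cf. [11]).

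Apply this to $(1-\alpha)gh$. Starting from $(0,1]$, halve all current intervals and discard those without zeros. There are $O(N)$ intervals at any time, so a round costs $O(N^2)$. Stop when every interval has length at most $\epsilon$, contains one zero, and touches neither $0$ nor another interval. This happens at the latest when the length is below $\eta/2$.

Sturm counts for $g$ and $h$ on each interval, and evaluation at $0$, show which of them vanishes at each point of $S$. The left end points of the intervals lie strictly between consecutive points of $S$, and evaluating $h$ there gives its signs. □

We store a zero as a polynomial together with its rank among the zeros of that polynomial in $[0,1]$. One application of the lemma then compares two stored numbers exactly. One application also finds, for a stored $\beta$, the first point from $\beta$ onwards immediately after which $h$ is positive.

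### 3.4. The Algorithm

*Step 0:* Put $\beta:=0$, and choose $f$ with $r_{if(i)}=\max_ar_{ia}$ for all $i$.

*Step 1:* Compute the test polynomials of $f$ and the numbers

$$\beta_{ia}=\inf\big(\{\alpha\in(\beta,1):D_{ia}(\alpha)>0\}\cup\{1\}\big).$$

Choose any pair $(i,a)$ for which $\beta_{ia}$ is smallest, and put $\gamma:=\beta_{ia}$.

*Step 2:* If $\gamma>\beta$, report $f$ for the interval $[\beta,\gamma)$. If $\gamma=1$, stop.

*Step 3:* Put $f:=f^{ia}$ and $\beta:=\gamma$, and return to Step 1.

**Theorem 3.4.1.** *(i) The algorithm stops after a finite number $K$ of iterations. The reported intervals partition $[0,1)$, and each reported policy is $\alpha$-optimal throughout its interval. In particular, the last one is Blackwell optimal.*

*(ii) An iteration takes $O(AN^2)$ operations for the test polynomials and $O(AN^2\log(1/\eta))$ to find $\gamma$. Here $\eta=\min(\epsilon,\delta)$, where $\delta$ is the least distance between distinct points among $0$, $1$ and the zeros in $(0,1)$ of the nonzero test polynomials encountered. All decisions are exact, the end points are obtained to within $\epsilon$, and $\delta$ need not be known.*

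*(iii) The number $M$ of reported intervals is the least possible for a partition with one optimal $f$ per interval. If at most two deterministic stationary policies are optimal at any one $\alpha$, then $K\le M+1$.*

*Proof.* (i) If $\gamma>\beta$, all test polynomials are nonpositive on $(\beta,\gamma)$, and by continuity on $[\beta,\gamma]$. So every report is correct, by Lemma 3.1.1(i).

Suppose that $\beta\in Z$, as is the case initially, and that $\gamma<1$. The chosen $D_{ia}$ is positive at points arbitrarily close to $\gamma$ on the right. Hence either $\gamma=\beta$ or $D_{ia}(\gamma)=0$, and in both cases $\gamma\in Z$. By (3.2.2), the exchange increases $V^{\gamma^*}(f)$. Every exchange therefore increases the pair

$$\big(\beta,\;V^{\beta^*}(f)\big)$$

lexicographically. This pair has finitely many possible values, so the algorithm stops. The reported intervals follow one another from $0$ to $1$.

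(ii) The first count is that of Sect. 3.2. Each $\beta_{ia}$ equals $\beta$, $1$ or a zero of $D_{ia}$. Finding these numbers and their minimum takes at most $2A$ applications of Lemma 3.3.1.

(iii) Let $f$ be reported for $[\beta,\gamma)$ with $\gamma<1$. Suppose that some $f'$ were optimal on a neighbourhood of $\gamma$. The rational functions $V^\alpha(f')$ and $V^\alpha(f)$ would agree on an interval to the left of $\gamma$, hence everywhere. But $V^\alpha(f^{ia})>V^\alpha(f)$ just to the right of $\gamma$, a contradiction. So $\gamma$ is an end point in every partition of the stated kind.

For the bound on $K$, we check that the current $f$ is always $\beta$-optimal. This holds in Step 0. If it holds in Step 1 and $\gamma<1$, then $f$ is $\gamma$-optimal, so $D_{ia}(\gamma)\le0$ by Lemma 3.1.1(ii). By continuity $D_{ia}(\gamma)=0$. Thus $V^\gamma(f^{ia})=V^\gamma(f)$, and $f^{ia}$ is $\gamma$-optimal as well.

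Two exchanges at the same $\gamma$ would therefore give three $\gamma$-optimal policies, which are distinct because $V^{\gamma^*}$ increases. So at most one exchange is made at each of the $M$ left end points. □

*Remark.* If only the grid of multiples of $\epsilon=2^{-n}$ is of interest, $\delta$ can be dropped. Let $\beta_{ia}$ be the first grid point in $[\beta,1)$ at which $D_{ia}$ is positive, or $1$ if there is none. Each reported policy is then optimal at the grid points of its interval. The algorithm stops because $(\beta,V^\beta(f))$ increases lexicographically. If $\beta<\beta_{ia}<1$, then $D_{ia}$ has a zero in $[\beta_{ia}-\epsilon,\beta_{ia})$, so $n$ rounds of bisection leave $O(N)$ candidates for $\beta_{ia}$. Each iteration of this variant costs $O(AN^2\log(1/\epsilon))$.

### 3.5. An Example

We take Howard's taxicab problem [6] in the version used in [5].

| $i$ | $a$ | $p_{ia1}$ | $p_{ia2}$ | $p_{ia3}$ | $r_{ia}$ |
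|---|---|---|---|---|---|
| 1 | 1 | 1/2 | 1/4 | 1/4 | 8 |
| 1 | 2 | 1/16 | 3/4 | 3/16 | 11/4 |
| 2 | 1 | 1/2 | 0 | 1/2 | 16 |
| 2 | 2 | 1/16 | 7/8 | 1/16 | 15 |
| 3 | 1 | 1/4 | 1/4 | 1/2 | 7 |
| 3 | 2 | 1/8 | 3/4 | 1/8 | 4 |

Step 0 gives $f=(1,1,1)$, for which (2.1) reads $P^3r-P^2r-\frac1{16}Pr+\frac1{16}r=0$. Hence

$$q=(1-\alpha)\big(1-\tfrac{\alpha^2}{16}\big),\qquad u=(8,16,7)+\alpha\big(\tfrac74,-\tfrac{17}2,\tfrac52\big)+\alpha^2\big(-\tfrac98,\tfrac98,-\tfrac78\big).$$

The nonzero test polynomials are

$$\begin{aligned}D_{12}&=(1-\alpha)\big(-\tfrac{21}4+\tfrac{65}{16}\alpha-\tfrac{25}{32}\alpha^2\big),\\ D_{22}&=(1-\alpha)\big(1-\tfrac\alpha4\big)\big(-1+\tfrac{115}{16}\alpha\big),\\ D_{32}&=(1-\alpha)\big(-3+\tfrac{35}8\alpha-\tfrac{27}{32}\alpha^2\big).\end{aligned}$$

They give $\beta_{12}=1$, $\beta_{22}=16/115$ and $\beta_{32}\approx0.81$. So $f$ is reported for $[0,16/115)$ and is replaced by $(1,2,1)$. The further exchanges occur near $0.52$ and $0.79$. They lead to $(1,2,2)$ and to the Blackwell optimal policy $(2,2,2)$, in agreement with [5].

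### 3.6. Comparison with Earlier Proofs

**A. The argument.** The proof in [5] starts from the optimality equations, the existence of a Blackwell optimal policy and the existence of a finite partition. It constructs an ordered field and a dual pair of programs over that field. It then shows that a tableau of rational functions keeps a common denominator and bounded degrees under pivoting. Here the existence statements are conclusions. Lemma 2.1 takes the place of the field, the programs and the tableau lemma, which we neither use nor reprove. Ties, and zeros at which the sign does not change, need no separate treatment.

The closest argument is Smallwood's [12]. As described in [5], he tests single exchanges by means of the characteristic polynomial of $P(f)$ and Sturm's Theorem. His cost per interval is of the same order as ours per iteration, but he works on a compact subinterval of $[0,1)$.

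Jeroslow [7], and recently Mukherjee and Kalyanakrishnan [9], reach a Blackwell optimal policy by policy improvement on ordered rational functions. The comparison polynomials of Allamigeon et al. [1] agree with (3.2.1) up to a positive factor and the change of variable. They are built from cofactors, and the sign of the denominator comes from the location of the eigenvalues. That route also gives bounds on the coefficients, which we do not obtain.

In Lemma 2.1, by contrast, a single relation gives the numerator, the denominator, their degrees, the sign of the denominator and the operation count. The vectors $r,Pr,P^2r,\dots$ have been used in decision models for other purposes, by Petrik [10] to approximate values and by Feinberg and He [4] to decide when two policies have equal values. The use of finitely many zeros in Sect. 3.2 is Blackwell's idea [2].

**B. The operation count.** The total given in [5] is

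$$O\big(AN^2\{N^2+M(N+\log(\bar\rho/\epsilon))\}\big),$$

where $\bar\rho$ is an interest rate above which the first policy is optimal. It allots one pivot to each interval, and it takes the accuracy $\epsilon$ to be sufficient for telling zeros apart. For $K=O(M)$ and $\epsilon\le\delta$, Theorem 3.4.1 gives

$$O\big(AMN^2\log(1/\epsilon)\big).$$

Measuring the accuracy in $\rho\le\bar\rho$ instead of in $\alpha$ adds $O(\log(1+\bar\rho))$ to the logarithm. Thus the terms $AN^4$ and $AMN^3$ disappear.

When there are ties, $M$ in either total has to be read as the number of bases visited. For instance, $n$ disjoint copies of the example have four intervals, but at least $3n$ pivots separate the first policy from the last.

## 4. A Blackwell Optimal Policy

If the intervals are not wanted, no zeros have to be located. Call a polynomial *improving* if its first nonzero coefficient, in increasing powers of $1-\alpha$, is positive. The zero polynomial is not improving.

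1. Take any $f$.
2. Compute the test polynomials of $f$. If none is improving, stop.
3. Choose any improving $D_{ia}$, put $f:=f^{ia}$, and return to 2.

**Theorem 4.1.** *This procedure stops with a Blackwell optimal policy $f$, and each iteration takes $O(AN^2)$ operations. The least $\alpha_0$ such that $f$ is optimal on $[\alpha_0,1)$ can then be found to within $\epsilon$ in $O(AN^2\log(1/\eta))$ operations, with $\eta$ as in Theorem 3.4.1.*

*Proof.* Let $(z,1)$ be the last gap. A test polynomial is improving exactly when it is positive near $1$, that is, on $(z,1)$. By (3.2.2) every exchange increases $V^{z^*}(f)$, so no policy recurs and the procedure stops. All test polynomials of the final $f$ are nonpositive on $(z,1)$, so $f$ is Blackwell optimal by Lemma 3.1.1(i).

Expanding a polynomial in powers of $1-\alpha$ takes $O(N^2)$ operations. Together with Sect. 3.2 this gives the cost of an iteration.

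By Lemma 3.1.1 and continuity, $\alpha_0$ is the supremum of the points of $(0,1)$ at which some $D_{ia}$ is positive, or $0$ if there are none. At most $2A$ applications of Lemma 3.3.1 find it. □

*Remarks.* i) For the final $f$, the vector $v^\alpha(f)$ is feasible in (3.2.3) for all small $\rho>0$. By (3.1.1), every feasible $w$ satisfies $w\ge v^\alpha(f)$. Since [5] orders rational functions by their values for small $\rho>0$, this vector also solves the program over the ordered field.

ii) The corresponding basic solution of the dual program is $\alpha(I-\alpha P(f)^{\mathsf T})^{-1}\mathbf 1$. Lemma 2.1, applied to the transpose, gives it as a vector of rational functions in $O(N^3)$ operations.

iii) As in [5], no polynomial bound on the number of exchanges is claimed.
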